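# Capital Relief That Protects Shareholder Value and Survival for Every Cash Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Avanzi, Wong and Zhu (2026) show numerically that a recovery buffer combined with a dividend restriction can raise both the shareholder value and the expected survival time of a firm. Their design is fitted to that firm. We ask whether one reform can serve all firms. Surplus earns a known interest rate, while the cash flow (any semimartingale satisfying an integrability condition) and the discount rate (any rate above the interest rate) are unknown. At positive interest, no fixed change of thresholds and bounded liquidation intensity improves on the traditional regime for all Brownian firms.

We then consider capital credits that count towards every solvency test and run off with time and with cumulative distributions. Under mild regularity, and with ties resolved in favour of survival, we determine exactly which of them never lower value or expected survival. The credit must accrue interest and be cancelled only by dividends. The cancellation rate must not rise once withdrawals exceed the initial credit, and a first distribution must never cancel more than was granted. If the original optimal strategy is unique, liquidation then comes no earlier in almost every scenario. Both gains are strict for Brownian firms with a slack solvency constraint when the cancellation rate is a continuous, strictly decreasing function of withdrawals.

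## 1. Introduction

### 1.1 Background and motivation

Leniency towards distressed firms changes how healthy firms behave. Avanzi, Wong and Zhu (2026), henceforth AWZ, study this effect in a model with a liquidation level $a_0$, a distress zone $(a_0,a_d)$ carrying a liquidation intensity $\omega$, and a dividend ban below $a_s$. In their central example, a buffer below zero raises shareholder value. It also induces earlier dividends, so that a well-capitalised firm fails sooner. Adding a ban repairs the damage.

The repair uses knowledge of the firm: the ban is set at $a_s=13$, close to that firm's original dividend barrier of $13.384$. A statute, however, applies to many firms, and its author knows neither their cash-flow distributions nor their shareholders' patience. This raises the question of the present paper:

*Is there a single reform that lowers neither the value nor the survival time of any firm, once every firm has re-optimised its dividends?*

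We show that no fixed design does this at positive interest, but that suitably withdrawn relief does. The simplest example is the following rule:

> Grant each firm a notional capital credit. Let it accrue interest, and cancel one unit of it for each unit of dividend paid, until none remains.

The manner of withdrawal is essential. Relief is often run off by the calendar, as with the sixteen-year transitional deduction of Solvency II (Directive 2009/138/EC, Article 308d). In our model, every calendar run-off shortens the life of some firm.

As in AWZ, the two objectives are shareholder value and survival. We do not claim that creditors gain.

### 1.2 Related literature

**Reduced-form liquidation.** Dividends under a surplus-dependent bankruptcy rate were studied by Albrecher, Gerber and Shiu (2011). Mata and Renaud (2024) treat spectrally negative Lévy processes. Bodnariu, Engler and Rodosthenous (2026) find disconnected payout regions, and Xu, Li, Xu and Palmowski (2026) add voluntary liquidation under a solvency constraint. These papers and AWZ solve a specified Markov model and then examine its parameters. We compare optimal strategies without computing them.

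**Dividends and stability.** Paulsen (2003) imposes a solvency constraint, Thonhauser and Albrecher (2007) reward survival, and Hernández and Junca (2015) constrain the ruin time. The resulting payout rules depend on the law of the surplus. The mechanism behind our negative results is the debt overhang of Myers (1977): a claim on future earnings weakens the incentive to stay in business.

**Monotone comparative statics.** We use the lattice approach of Topkis (1978), and our auxiliary existence argument adapts one of Milgrom and Roberts (1990). Switching between controlled paths is a classical device in singular control (Karatzas and Shreve, 1984). The closest result in spirit is that of Quah and Strulovici (2013), who show that more patient decision makers stop later. Here the horizon is determined by the control, and the weight given to a payment depends on the amount already paid.

### 1.3 Statement of contributions

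**Failure of fixed designs.** At positive interest, every non-traditional AWZ design with bounded intensity lowers the value or the expected survival time of some Brownian firm (Theorem 3.1). This includes their combined design.

**An exact characterisation.** Among the relief schedules of Definition 2.1, three explicit conditions are necessary and sufficient for harming no firm under any existing regime (Theorem 4.2). The survival comparison holds scenario by scenario, and it applies to every optimal response when the original optimum is unique (Theorem 4.1). No Markov property, concavity or barrier structure is assumed.

**Strict gains.** One schedule strictly raises both objectives for all Brownian firms whose solvency constraint is slack, at every initial surplus above $a_0$ (Theorem 5.1). It adds no dividend ban.

**Unknown returns on surplus.** If the relief is advanced in cash, a corresponding sufficiency result holds for every non-decreasing Lipschitz drift (Theorem 6.1). Surplus-dependent volatility is outside the scope of all our results.

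### 1.4 Paper structure

Section 2 sets up the model, and Section 3 treats fixed designs. Section 4 contains the characterisation. Sections 5 and 6 concern strict gains and funded relief. Section 7 gives an example, and Section 8 concludes. All proofs are in Appendix A.

## 2. Mathematical formulation

Fix an interest rate $r\ge0$. A *firm* consists of a filtered probability space satisfying the usual conditions, an initial surplus $x$, a semimartingale $X$ with $X_0=0$, and a discount rate $\delta>r$. Under cumulative dividends $D$, its surplus follows
$$dR_t=rR_t\,dt+dX_t-dD_t .$$
Put $q=\delta-r$ and $M_t=x+\int_0^te^{-rs}dX_s$. We assume
$$\mathbb E\int_0^\infty e^{-qt}\sup_{s\le t}M_s^+\,dt<\infty. \tag{2.1}$$
The firm is *Brownian* if $X_t=\mu t+\sigma W_t$, where $\sigma>0$ and $W$ is a Brownian motion for the filtration.

A *regime* consists of thresholds $a_0\le a_d\le a_s$ and a bounded intensity $\omega\ge0$. The intensity is continuous and non-increasing on $(a_0,a_d)$ and vanishes on $[a_d,\infty)$. The *traditional* regime has $a_0=a_d=a_s=0$.

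To compare strategies in the same scenario, we realise the intensity through inspections. These form a marked Poisson process for the filtration, independent of $X$, with rate $\sup\omega$ and marks uniform on $(0,\sup\omega)$. An inspection with mark $u$ closes the firm if $\omega(R_t)>u$. Set $\Lambda_t=\inf\{z>a_0:\omega(z)\le u\}$ at an inspection and $\Lambda_t=a_0$ otherwise. Liquidation then occurs when $R$ first falls below $\Lambda$. For Brownian firms this is the AWZ mechanism. Define
$$A_t=M_t-e^{-rt}\Lambda_t,\qquad B_t=M_t-e^{-rt}a_s\le A_t .$$

**Definition 2.1.** A *relief schedule* is a pair $(c,\kappa)$. The function $c:[0,\infty)\to[0,\infty)$ is bounded and continuous. The function $\kappa(t,y)$ on $[0,\infty)^2$ is Lipschitz in $t$ uniformly in $y$, is right-continuous in $y$, and takes values in $[0,1-\gamma_0]$ for some $\gamma_0>0$. We write $\gamma=1-\kappa$.

The firm chooses its cumulative *withdrawals* $Y$, measured in time-zero money. The unit numbered $y$ is withdrawn at time
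$$\tau_y=\inf\{t\ge0:Y_t>y\}.$$
A fraction $\gamma(\tau_y,y)$ of this unit is a cash dividend, and the rest is cancelled credit. Dividends and the discounted credit $F$ are therefore given by
$$\int_{[0,t]}e^{-rs}dD_s=\int_0^{Y_t}\gamma(\tau_y,y)\,dy,\qquad F_t=c(t)-\int_0^{Y_t}\kappa(\tau_y,y)\,dy .$$
All tests of the regime, including the dividend test, are applied to the *regulatory surplus*
$$Q_t=R_t+e^{rt}F_t=e^{rt}\big(M_t+c(t)-Y_t\big).$$
No cash passes between the firm and the regulator. A constant $c$ means that the credit accrues interest and has no calendar run-off.

**Definition 2.2.** Let $Y$ be adapted, non-decreasing and right-continuous, with $Y_{0-}=0$. Its liquidation time is $\widetilde T(Y)=\inf\{t\ge0:Y_t>A_t+c(t)\}$. It is *admissible*, written $Y\in\widetilde\Pi$, if

(i) $y\le B_{\tau_y}+c(\tau_y)$ whenever $y\ge0$ and $\tau_y<\infty$;

(ii) $Y_t=Y_{t\wedge\widetilde T(Y)}$ for all $t$.

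Condition (i) says that withdrawals leave $Q\ge a_s$. Shareholder value is
$$\widetilde V=\sup_{Y\in\widetilde\Pi}\widetilde{\mathcal P}(Y),\qquad \widetilde{\mathcal P}(Y)=\mathbb E\int_0^\infty e^{-q\tau_y}\gamma(\tau_y,y)\,dy=\mathbb E\int_{[0,\infty)} e^{-\delta t}dD_t .$$
Units with $\tau_y=\infty$ contribute zero, and $\widetilde V$ is finite by (2.1). The symbols $\Pi,T,\mathcal P,V$ refer to the *original* problem, in which $c=\kappa=0$.

**Definition 2.3.** A schedule is *uniformly improving* if, for every firm and every regime, $\widetilde V\ge V$ and each optimal $Y^*\in\Pi$ satisfies
$$\widetilde V=\sup\big\{\widetilde{\mathcal P}(Y):Y\in\widetilde\Pi,\ \mathbb E\widetilde T(Y)\ge\mathbb ET(Y^*)\big\}. \tag{2.2}$$

Thus shareholders lose nothing from the reform, and they have nothing to gain by shortening the firm's expected life.

## 3. Fixed designs

We first recall the solution of the original problem for a Brownian firm (AWZ, Theorems 3.2, 3.3 and 4.1; for barrier optimality when $\omega=0$, see also Shreve, Lehoczky and Gaver, 1984). Let $g$ solve
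$$\tfrac12\sigma^2g''+(\mu+rz)g'=(\delta+\omega)g,\qquad g(a_0)=0,\quad g'(a_0)=1. \tag{3.1}$$
Then $g'>0$, and a barrier at $b\ge a_s$ has value $V_b(z)=g(z)/g'(b)$ on $[a_0,b]$. With $h(z)=\delta g(z)-(\mu+rz)g'(z)$, the barrier
$$b^*=\inf\{b\ge a_s:h(b)\ge0\}$$
is finite and optimal. Its expected survival time $m$ is finite, is constant above $b^*$, and solves
$$\tfrac12\sigma^2m''+(\mu+rz)m'-\omega m=-1,\qquad m(a_0)=m'(b^*)=0. \tag{3.2}$$

**Lemma 3.1.** *For a Brownian firm with $b^*>a_s$, this barrier strategy is the only optimal strategy.*

The next result shows that a fixed design must be fitted to the firms it governs.

**Theorem 3.1.** *Let $\delta>r>0$, and replace the traditional regime by any other regime.*

*(a) If $a_0<0$, the expected survival time of some Brownian firm with these rates strictly decreases.*

*(b) If $a_0\ge0$, the value of some Brownian firm with these rates strictly decreases.*

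Part (a) is driven by large firms. For them the ban is slack and the intensity is negligible, so the buffer acts as a permanent loan on which they pay interest.

## 4. Uniformly improving relief

The argument rests on two lemmas. The first sorts two strategies into a faster and a slower one while preserving all payment dates. Let $\Pi_k$ be defined like $\Pi$, but with $Y_{0-}=k$ and with (i) required for $y\ge k$. For constant $c$, we have $Y\in\widetilde\Pi$ exactly when $Y-c\in\Pi_{-c}$.

**Lemma 4.1.** *Let $Y^i\in\Pi_{k_i}$ with $k_1\le k_2$. Put $T^i=T(Y^i)$, $S=T^1\wedge T^2$, and*
$$Y^\vee_t=\max(Y^1_{t\wedge S},Y^2_{t\wedge S}),\qquad Y^\wedge=Y^1+Y^2-Y^\vee .$$
*Then $Y^\vee\in\Pi_{k_2}$, $Y^\wedge\in\Pi_{k_1}$, $T(Y^\vee)=S$ and $T(Y^\wedge)\ge T^1\vee T^2$. For every real $y$, the pair $(\tau_y^\vee,\tau_y^\wedge)$ is a permutation of $(\tau^1_y,\tau^2_y)$.*

The second lemma says that paying faster than an optimal strategy remains unattractive when later payments receive more weight. For a Borel function $w\ge0$, write
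$$\mathcal P^w(Y)=\mathbb E\int_0^\infty e^{-q\tau_y}w(\tau_y,y)\,dy .$$

**Lemma 4.2.** *Let $Y^*\in\Pi$ be optimal, and let $U\in\Pi$ satisfy $U\ge Y^*$ on $[0,T(U)]$. If $w\ge w_0>0$ is non-decreasing in each variable, then*
$$\mathcal P^w(Y^*)\ge\mathcal P^w(U)+w_0\big(\mathcal P(Y^*)-\mathcal P(U)\big).$$

One might expect a firm to hurry through its early, lightly weighted units in order to reach the better ones. The lemma rules this out. The reason is that the firm can hold those units back and release them later as a lump sum.

Together, the lemmas yield a comparison in each scenario.

**Theorem 4.1.** *Suppose that*

*(C1) $c$ is constant;*

*(C2) $\kappa$ is non-increasing in each variable on $[0,\infty)\times[c,\infty)$.*

*Take any firm and regime with an optimal strategy $Y^*\in\Pi$.*

*(a) For every $Y\in\widetilde\Pi$ there is $Y^\circ\in\widetilde\Pi$ with $\widetilde{\mathcal P}(Y^\circ)\ge\widetilde{\mathcal P}(Y)$ and $\widetilde T(Y^\circ)\ge T(Y^*)$ almost surely.*

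*(b) If $Y^*$ is the only optimal strategy in $\Pi$, then every optimal $Y\in\widetilde\Pi$ satisfies, almost surely,*
$$\widetilde T(Y)\ge T(Y^*)\qquad\text{and}\qquad Y\le c+Y^*\ \text{ on }[0,T(Y^*)].$$

One more condition protects shareholder value, and all three conditions are necessary.

**Theorem 4.2.** *A relief schedule is uniformly improving if and only if it satisfies (C1), (C2) and*

*(C3) $\int_0^\infty\kappa(t,y)\,dy\le c$ for every $t\ge0$.*

*The traditional regime alone already forces (C1) and (C2).*

Consequently, a schedule that protects the *mean* survival time of every firm also protects survival scenario by scenario, in the sense of Theorem 4.1.

The rule of Section 1.1 is $\kappa=\frac12\mathbf 1_{\{y<2c\}}$, and it satisfies all three conditions. It lowers the thresholds by at most $c$ in present value, and the original regime resumes once dividends of present value $c$ have been paid (both discounted at rate $r$). By contrast, lowering all thresholds by a fixed amount corresponds to $c(t)=c(0)e^{-rt}$, which violates (C1) when $r>0$.

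**Remark 4.1.** With $\kappa=0$, Theorem 4.1 compares two initial surpluses. Its proof with $c=0$ and weight $e^{(\delta-\delta')t}$ compares two discount rates $r<\delta'<\delta$, provided that (2.1) holds for $\delta'$. In the sense of (a) and (b), neither extra capital nor extra patience brings liquidation forward, even when optimal strategies have several bands.

## 5. Strict gains for Brownian firms

We first check that the comparison is not vacuous.

**Proposition 5.1.** *If $X$ is continuous and $c$ is constant, then $\widetilde\Pi$ contains an optimal strategy.*

Let $T_z^*$ be the liquidation time of the original barrier strategy started from $z$, driven by the same Brownian motion and inspections for all $z$.

**Theorem 5.1.** *Let $c>0$ be constant. Let $\kappa=\kappa(y)$ be continuous and strictly decreasing, with $\int_0^\infty\kappa\le c$. For every Brownian firm and regime with $x>a_0$ and $b^*>a_s$, we have $\widetilde V>V(x)$. Moreover, every optimal $Y\in\widetilde\Pi$ satisfies*
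$$\widetilde T(Y)\ge T^*_{x+c}\ge T^*_x\quad\text{a.s.},\qquad \mathbb E\widetilde T(Y)>m(x+c)\ge m(x).$$

An example is $\kappa(y)=\frac12e^{-y/(2c)}$. Under this schedule, a credit that is gradually withdrawn gives a strictly longer expected life than an outright gift of the same amount.

## 6. Funded relief and nonlinear drift

A notional credit must be indexed at the rate $r$. If the relief is paid in cash, the regulator need not know the return on surplus.

In this section only, $Y$ denotes nominal cash withdrawals, and
$$dQ_t=f(Q_t)\,dt+dX_t-dY_t,$$
where $f$ is Lipschitz and non-decreasing. An admissible $Y$ satisfies $Q\ge a_s$ $dY$-almost everywhere and is constant after $\inf\{t:Q_t<\Lambda_t\}$. The original firm starts from $x$, and its shareholders receive $dY$, discounted at a rate $\delta>0$. Under funded relief the firm starts from $x+c$, and the fraction $\kappa(y)$ of unit $y$ is repaid to the regulator.

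**Theorem 6.1.** *Let $\kappa:[0,\infty)\to[0,1)$ be right-continuous and non-increasing, with $\int_0^\infty\kappa\le c$. Suppose that the original problem has finite value and an optimal strategy $Y^*$. Then funded relief does not lower shareholder value. Moreover, every strategy under relief can be replaced, without loss of value, by one that almost surely survives at least as long as $Y^*$.*

## 7. Numerical illustration

Take $r=0$ and the traditional regime. A firm starts with $10$, loses $10$ at time 1, earns $30$ at time 2, and suffers a fatal loss at time 3. Put $\beta=e^{-2\delta}$. Its shareholders either strip the firm at once or retain enough to reach time 3. Table 7.1 compares four ways of handling a credit of $6$.

| Schedule | Strip | Continue | Continuing is better if |
|---|---|---|---|
| No relief | $10$ | $30\beta$ | $\beta>1/3$ |
| Permanent: $c=6$, $\kappa=0$ | $16$ | $6+30\beta$ | $\beta>1/3$ |
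| Early cancellation: $c=6$, $\kappa=\frac12\mathbf 1_{[0,12)}$ | $10$ | $3+27\beta$ | $\beta>7/27$ |
| Late cancellation: $c=6$, $\kappa=\frac12\mathbf 1_{[24,36)}$ | $16$ | $6+24\beta$ | $\beta>5/12$ |
| Calendar: $c(t)=(6-3t)^+$, $\kappa=0$ | $16$ | $30\beta$ | $\beta>8/15$ |

**Table 7.1.** Shareholder payoffs from stripping the firm and from continuing.

Early cancellation enlarges the set of firms that choose to continue. The last two schedules violate (C2) and (C1), respectively, and both shrink that set.

## 8. Conclusion

At positive interest, a fixed buffer and dividend ban cannot improve on the traditional regime for all firms. A capital credit can protect both value and survival for all of them, and conditions (C1)–(C3) describe exactly how it must be withdrawn within our class of schedules. These conditions involve neither the cash flow nor the discount rate.

We have not bounded the size of the gain, which may be smaller than that of a design fitted to one firm. Surplus-dependent volatility remains open, as do rules that depend on the whole history of the surplus.

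## A. Proofs

**Proof of Lemma 3.1.** On $(a_s,b^*)$ we have $\frac12\sigma^2g''=h<0$, so $V'>1$ on $[a_s,b^*)$. Since $h(b^*)=0$, we have $\delta V(z)-(\mu+rz)=q(z-b^*)$ above $b^*$.

Apply Itô's formula to $e^{-\delta t}V(R_t)\mathbf 1_{\{t<T\}}$, compensating fatal inspections by $\omega(R_t)dt$. After localisation, and using $V\ge0$, we obtain
$$V(x)-\mathcal P(Y)\ge\mathbb E\Big[\int_0^Te^{-\delta t}\big\{q(R_t-b^*)^+dt+(V'(R_t)-1)\,dD^c_t\big\}+\sum_{t\le T}e^{-\delta t}\int_{R_t}^{R_{t-}}(V'(z)-1)\,dz\Big],$$
where $D^c$ is the continuous part of $D$. All terms are non-negative. An optimal strategy therefore keeps $R\le b^*$ before $T$ and makes no payment that leaves $R<b^*$. Skorokhod's reflection lemma gives $Y_t=\sup_{s\le t\wedge T}(M_s-e^{-rs}b^*)^+$. $\square$

**Proof of Theorem 3.1.** Consider first the traditional regime with $\sigma=1$ and $\mu>0$. Here $h(0)=-\mu$, and $h'=qg'>0$ at every zero of $h$. Thus $b^*(\mu)>0$ is the only zero and is simple. It follows that $b^*(\mu)$ and $\bar m(\mu):=m(b^*(\mu))>0$ are smooth in $\mu$.

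Since $V'\ge1$, we have $b^*\le V(b^*)=(\mu+rb^*)/\delta$, and hence $b^*\le\mu/q$. In particular, $\bar m(0+)=0$.

(a) By the last observation, we can choose $\mu>0$ with $\bar m'(\mu)>0$. Take the firm $X_t=\lambda(\mu t+W_t)$, measure money in units of $\lambda$, and let $\lambda\to\infty$. In these units the traditional problem is unchanged. The new regime has liquidation level $-\varepsilon$, where $\varepsilon=|a_0|/\lambda$, and solvency level $O(\varepsilon)$. Its intensity is bounded uniformly in $\lambda$ and is supported on an interval of length $O(\varepsilon)$ starting at $-\varepsilon$.

Without the intensity and the ban, translation by $\varepsilon$ turns the new problem into the traditional one with parameter $\mu-r\varepsilon$. We show that restoring them has an effect of order $\varepsilon^2$.

Let $p$ solve the differential equation in (3.2) with value and slope zero at $-\varepsilon$. Let $u$ solve its homogeneous version with value zero and slope one. Each of $g,p,u$ is $O(\varepsilon)$ on the support of the intensity, so its product with the intensity has integral $O(\varepsilon^2)$. By Gronwall's inequality, the intensity changes these functions by $O(\varepsilon^2)$ in $C^1$ on bounded intervals.

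The first zero $b$ of $h$ therefore moves by $O(\varepsilon^2)$, because the unperturbed zero is simple. For large $\lambda$ it exceeds the solvency level, so it is the optimal barrier. Since $u'(b)$ is bounded away from zero,
$$m(b)=p(b)-\frac{p'(b)}{u'(b)}u(b)=\bar m(\mu-r\varepsilon)+O(\varepsilon^2)<\bar m(\mu)$$
for large $\lambda$. Now take $x$ above both barriers.

(b) Here $a_s>0$. Take $\sigma=1$, $0<\mu<qa_s$ and $x>a_s$. The optimal strategy of the new regime, stopped at its liquidation time, is admissible in the traditional regime. It differs from the traditional optimum, whose barrier lies below $a_s$. By Lemma 3.1, its value is strictly smaller. $\square$

**Proof of Lemma 4.1.** On $\{T^1<T^2\}$ there are times $t_n\in[S,T^2)$ tending to $S$ with $Y^1_{t_n}>A_{t_n}\ge Y^2_{t_n}$. Hence $Y^1_S\ge Y^2_S$. Since $Y^1$ is constant after $S$, we have $Y^\vee=Y^1$ and $Y^\wedge=Y^2$ from $S$ on. The case $T^2<T^1$ is symmetric. If $T^1=T^2$, all four processes are constant after $S$.

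Both new processes are therefore adapted, non-decreasing and right-continuous. At each time, their values are a permutation of $(Y^1_t,Y^2_t)$. The number of processes exceeding $y$ at time $t$ is thus the same for both pairs, which proves the claim about passage times.

Condition (i) follows for $y\ge k_2$. For $k_1\le y<k_2$ we have $\tau_y^\vee=\tau_y^2=0$, so $\tau^\wedge_y=\tau^1_y$, and (i) holds for $Y^\wedge$ there too.

Before $S$ we have $Y^\vee\le A$. At all times, $Y^\vee$ dominates a process $Y^i$ with $T^i=S$. Hence $T(Y^\vee)=S$. Similarly, $Y^\wedge$ is dominated by a process with the larger liquidation time, so $T(Y^\wedge)\ge T^1\vee T^2$. The two processes are constant after $S$ and $T^1\vee T^2$, respectively, which gives (ii). $\square$

**Proof of Lemma 4.2.** Write $S=T(U)$, and let $\tau^U_y$ and $\tau_y^*$ be the passage times of $U$ and $Y^*$. If $\tau^U_y<\infty$, then $\tau_y^U\le S$, and hence $\tau_y^*\ge\tau_y^U$.

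Fix $\ell\ge0$, and set
$$I=\{y\ge0:\tau_y^U<\infty,\ w(\tau_y^U,y)>\ell\},\qquad \eta=\inf I,\qquad\rho=\tau^U_\eta,$$
with $\eta=\rho=\infty$ if $I$ is empty. A non-empty $I$ is an interval with open right endpoint $U_\infty$. By right-continuity of $y\mapsto\tau^U_y$,
$$\rho=\inf\{\tau_y^U:y\in I\cap\mathbb Q\}.$$
Since $\{y\in I\}\in\mathcal F_{\tau_y^U}$, the time $\rho$ is a stopping time.

Define $H_t=Y_t^*$ for $t<\rho$ and $H_t=U_t$ for $t\ge\rho$. On $\{\rho=\infty\}$ this is $Y^*$. On $\{\rho<\infty\}$ we have $\rho\le S$ and $Y^*_{\rho-}\le U_{\rho-}\le\eta\le U_\rho$. So $H$ is non-decreasing, with passage times
$$\tau_y^H=\tau^*_y\wedge\rho\quad(y<\eta),\qquad \tau_y^H=\tau^U_y\quad(y\ge\eta).$$
Condition (i) holds because $\eta\le B_\rho$. Condition (ii) holds because $H\le U$ and $H$ is constant after $S$. Thus $H\in\Pi$.

The strategy $H$ pays each unit $y<\eta$ no later than $Y^*$ does. Optimality of $Y^*$ therefore gives
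$$0\le\mathcal P(Y^*)-\mathcal P(H)\le\mathbb E\int_\eta^\infty\big(e^{-q\tau_y^*}-e^{-q\tau_y^U}\big)\,dy .$$

If $y>\eta$, choose $z\in I$ with $z<y$. Then $\tau^*_y\ge\tau^*_z\ge\tau^U_z$, so $w(\tau_y^*,y)>\ell$ whenever $\tau^*_y<\infty$. With $w_\ell=\mathbf 1_{\{w>\ell\}}$, it follows that
$$\mathcal P^{w_\ell}(Y^*)\ge\mathbb E\int_\eta^\infty e^{-q\tau_y^*}dy\ge\mathbb E\int_\eta^\infty e^{-q\tau_y^U}dy=\mathcal P^{w_\ell}(U).$$
Finally, $\mathcal P^w=w_0\mathcal P+\int_{w_0}^\infty\mathcal P^{w_\ell}d\ell$, which proves the lemma. $\square$

**Proof of Theorem 4.1.** Apply Lemma 4.1 to $Y^1=Y-c$ and $Y^2=Y^*$. Put $U=Y^\vee\in\Pi$ and $Y^\circ=c+Y^\wedge\in\widetilde\Pi$. Then $\widetilde T(Y^\circ)\ge T(Y^*)$.

The strategies $Y^\circ$ and $Y$ withdraw their first $c$ units at the same times. For the remaining units, use the permutation property with the weight $w(t,y)=\gamma(t,c+y)$. This weight is monotone by (C2), so Lemma 4.2 gives
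$$\widetilde{\mathcal P}(Y^\circ)-\widetilde{\mathcal P}(Y)=\mathcal P^w(Y^*)-\mathcal P^w(U)\ge\gamma_0\big(\mathcal P(Y^*)-\mathcal P(U)\big)\ge0 .$$
This proves (a).

If $Y$ is optimal, the left side vanishes, so $U$ is optimal in $\Pi$. Uniqueness gives $U=Y^*$. Hence $T(Y^*)=T(U)=\widetilde T(Y)\wedge T(Y^*)$, and $Y-c\le Y^*$ up to that time. This proves (b). $\square$

**Proof of Theorem 4.2.** *Sufficiency.* Theorem 4.1(a) gives (2.2). For the value, take any $Y\in\Pi$, with passage times $\tau_y$. The strategy $Y_t+c\mathbf 1_{\{t\ge\tau_0\}}$ belongs to $\widetilde\Pi$. On $\{\tau_0=\infty\}$ both strategies pay nothing. On $\{\tau_0<\infty\}$, the new discounted dividends exceed the original ones by
$$e^{-q\tau_0}\int_0^c\gamma(\tau_0,y)\,dy-\int_0^\infty e^{-q\tau_y}\kappa(\tau_y,c+y)\,dy\ \ge\ e^{-q\tau_0}\Big(c-\int_0^\infty\kappa(\tau_0,y)\,dy\Big)\ \ge\ 0, \tag{A.1}$$
by (C2) and (C3). Hence $\widetilde V\ge V$.

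*Necessity.* We specify test firms through $M$, with its natural filtration, and set $dX_t=e^{rt}dM_t$. We say that a firm *fails at $t$* if $M=-1-\sup c$ from $t$ on.

We always take $q>L/\gamma_0$, where $L$ is the Lipschitz constant of $\kappa$ in time. Then $t\mapsto e^{-qt}\gamma(t,y)$ is decreasing, so bringing a withdrawal forward never lowers its value. Steps 1–3 use the traditional regime, in which $A=B=M$.

*Step 1: $c$ is non-decreasing.* Suppose that $c(s)>c(t)$ for some $s<t$. Let $M=1$ until the firm fails at $t$. The original optimum pays $1$ at once and survives until $t$.

Any $Y\in\widetilde\Pi$ that survives until $t$ has $Y_\infty\le1+c(t)$. Replace it by the constant $1+c(s)$ from time $s$ on. The result is admissible and gains at least $\gamma_0e^{-qs}(c(s)-c(t))$. This gain does not depend on $Y$, which contradicts (2.2).

*Step 2: $c$ is constant.* Otherwise, by continuity, $c(s)<c(t)$ for some $0<s<t$. Let $\zeta=s$ with probability $p\in(0,1)$, and $\zeta=t$ otherwise. Let $M$ equal $c(t)$ on $[0,\zeta)$, zero on $[\zeta,t+1)$, and $G$ on $[t+1,t+2)$. The firm fails at $t+2$. If $e^{-q(t+1)}G>c(t)$, the original optimum waits for $G$ and survives until $t+2$ in both scenarios.

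A strategy $Y\in\widetilde\Pi$ with that mean lifetime must also survive until $t+2$ in both scenarios. Since $Y_{s-}$ is deterministic, $Y_{s-}\le c(s)$. Replace $Y$ by $Y\vee c(t)$ from time zero, stopped at liquidation. On $\{\zeta=t\}$ the firm still survives until $t+2$, by Step 1. The gain is therefore at least
$$(1-p)(\gamma_0-e^{-qs})\big(c(t)-c(s)\big)-p\,(G+\sup c).$$
Choosing $q$ large, then $G$ as above, and then $p$ small makes this positive. This contradicts (2.2) and proves (C1).

*Step 3: (C2).* Fix $0<s<t$ and $c\le y_1<y_3$. For $q>1$, put
$$y_2=y_1+(1-1/q)\,e^{-q(t-s)}(y_3-y_1).$$
Let $M+c=y_1$ on $[0,t)$, except that $M+c=y_2$ on $[s,(s+t)/2)$. Let $M+c=y_3$ on $[t,t+1)$, and let the firm fail at $t+1$.

After its initial payment, the firm can either take $y_2-y_1$ at $s$ and be liquidated at $(s+t)/2$, or wait and take $y_3-y_1$ at $t$. Waiting is strictly better in the original problem. So (2.2) requires
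$$e^{-qt}\int_{y_1}^{y_3}\gamma(t,y)\,dy\ge e^{-qs}\int_{y_1}^{y_2}\gamma(s,y)\,dy .$$
Divide by $e^{-qt}(y_3-y_1)$ and let $q\to\infty$. Right-continuity gives
$$\frac1{y_3-y_1}\int_{y_1}^{y_3}\gamma(t,y)\,dy\ge\gamma(s,y_1).$$

Letting $y_3\downarrow y_1$ proves monotonicity in time. Letting $t\downarrow s$ instead shows that the right derivative of $\Psi(y)=\int_c^y\gamma(s,z)\,dz$ at any point is at most the slope of every chord extending rightwards from that point.

This forces $\Psi$ to be convex. Otherwise, subtracting an affine function would give a function that vanishes at two points $u<v$ and is positive between them. Its right derivative would be negative throughout $(u,v)$, which is impossible. Hence $\gamma(s,\cdot)$ is non-decreasing on $[c,\infty)$. Continuity in time extends both conclusions to $s=0$.

*Step 4: (C3).* Fix $t,G>0$, and take the regime with $a_0=a_d=0$ and $a_s>e^{rt}(1+c)$. Let $M_u=1$ before $t$ and $M_u=G+e^{-ru}a_s$ on $[t,t+1)$. The firm fails at $t+1$.

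Withdrawals are possible only in $[t,t+1)$, where $B=G$. Thus
$$V=e^{-qt}G,\qquad\widetilde V=e^{-qt}\int_0^{G+c}\gamma(t,y)\,dy .$$
The inequality $\widetilde V\ge V$ gives $\int_0^{G+c}\kappa(t,y)\,dy\le c$. This extends to $t=0$ by continuity. Now let $G\to\infty$. $\square$

**Proof of Proposition 5.1.** Absorb $c$ into $x$, so that $\widetilde\Pi=\Pi$. Choose $Y^k$ with $\widetilde{\mathcal P}(Y^k)\ge\widetilde V-2^{-k}$. The operation in Lemma 4.1 preserves the sum of the two payoffs. By induction,
$$U^n=\max_{n\le k\le N_n}Y^k,\quad\text{stopped at}\quad S^n=\min_{n\le k\le N_n}T(Y^k),$$
is admissible and has payoff at least $\widetilde V-2^{1-n}$, for any $N_n\ge n$.

By the Borel–Cantelli lemma, we can choose $N_n$ so large that, almost surely,
$$S^n\to S:=\liminf_kT(Y^k),\qquad \max_{n\le k\le N_n}Y^k_t\to Z_t:=\limsup_kY_t^k$$
for all rational $t\ge0$. Set $Y_{0-}=0$, $Y_t=Z_{t+}$ for $t<S$, and $Y_t=Y_{S-}\vee B_S$ for $t\ge S$. This process is adapted, non-decreasing and right-continuous.

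For all but countably many $y<Y_{S-}$, the passage times $\tau_y^n$ of $U^n$ converge to $\tau_y$. Continuity of $B$ and right-continuity in $y$ give (i) for all $y<Y_{S-}$. The final payment satisfies (i) by construction.

For $t<S$ we have $Y_{t-}\le\liminf_nU_t^n\le A_t$. If $Y$ jumps at $t$, then (i) gives $Y_t\le B_t\le A_t$. Hence $T(Y)\ge S$, and $Y$ is admissible.

For $y>Y_{S-}$, the only possible limit points of $\tau_y^n$ are $S$ and $\infty$. A finite limit point forces $y\le B_S$. Therefore, for almost every $y$,
$$\limsup_ne^{-q\tau_y^n}\gamma(\tau^n_y,y)\le e^{-q\tau_y}\gamma(\tau_y,y).$$
The integrands are bounded by $\exp(-q\inf\{t:B_t\ge y\})$, which is integrable by (2.1). The reverse Fatou lemma gives $\widetilde{\mathcal P}(Y)\ge\widetilde V$. $\square$

The last two proofs use the following observations. Put
$$\mathcal P_z(Y)=\mathbb E\int_z^\infty e^{-q\tau_y}dy,\qquad K_\rho(Y)=\int_{(\rho,\infty)}e^{-qt}dY_t .$$
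Units below $Y_\rho$ are paid by time $\rho$, and units above it are paid later. So for finite $\rho$,
$$\int_z^\infty e^{-q\tau_y}dy\ge K_\rho(Y)+e^{-q\rho}(Y_\rho-z), \tag{A.2}$$
with equality when $\rho=\tau_z$. Also, for non-decreasing $\gamma=\gamma(y)$,
$$\widetilde{\mathcal P}=\gamma(0)\mathcal P_0+\int_{(0,\infty)}\mathcal P_z\,d\gamma(z). \tag{A.3}$$

**Proof of Theorem 5.1.** Apply (A.1) to the original optimum. Its first inequality is strict, because $\kappa>0$ and $\tau_y>\tau_0$ for large $y$. Since $V(x)>0$, we have $\mathbb P(\tau_0<\infty)>0$. Hence $\widetilde V>V(x)$.

Lemma 3.1 and Theorem 4.1(b), applied with $\kappa=0$, give $T^*_{x+c}\ge T^*_x$.

For $\varepsilon\ge0$, define
$$Y_t^\varepsilon=\sup_{s\le t}\big(M_s+c-e^{-rs}(b^*+\varepsilon)\big)^+ .$$
Let $Q^\varepsilon$ be its regulatory surplus, $T^\varepsilon$ its liquidation time, and $\bar Y^\varepsilon$ the admissible strategy obtained by stopping at $T^\varepsilon$. Note that $T^0=T^*_{x+c}$.

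Our problem coincides with that of a firm with initial surplus $x+c$ under the schedule $(0,\kappa)$. By Theorem 4.1(b), every optimal $Y$ satisfies $\widetilde T(Y)\ge T^0$ and $Y\le Y^0$ on $[0,T^0]$. If $\widetilde T(Y)=T^0$ almost surely, then $Y$ pays every unit no earlier than $\bar Y^0$, so $\bar Y^0$ is optimal too. It therefore suffices to show that $\bar Y^0$ is not optimal.

We have $Y^\varepsilon_t\le(Y^0_t-\varepsilon e^{-rt})^+$. Thus $Q^\varepsilon\ge Q^0$ always, and $Q^\varepsilon\ge Q^0+\varepsilon$ once $Y^0\ge\varepsilon$. Since $g''(b^*)=0$,
$$V_{b^*+\varepsilon}(v)=V(b^*)+v-b^*+o(\varepsilon)\quad\text{uniformly for }v\in[b^*,b^*+\varepsilon].$$

Fix $z\ge0$, and let $\rho$ be the time at which $Y^0$ passes $z$. When $\rho$ is finite, $Q^0_\rho=b^*$ and
$$e^{-q\rho}(Y^0_\rho-Y^\varepsilon_\rho)=e^{-\delta\rho}(Q^\varepsilon_\rho-b^*).$$
By (A.2) and the strong Markov property,
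$$\mathcal P_z(\bar Y^\varepsilon)\ge\mathbb E\big[e^{-q\rho}(Y^0_\rho-z)+e^{-\delta\rho}V(b^*);\ \rho<T^\varepsilon\big]-o(\varepsilon),$$
uniformly in $z$. For $\varepsilon=0$ this is an equality with no error term. Consequently,
$$\mathcal P_z(\bar Y^\varepsilon)-\mathcal P_z(\bar Y^0)\ge V(b^*)\,\mathbb E\big[e^{-\delta\rho};\ T^0<\rho<T^\varepsilon\big]-o(\varepsilon). \tag{A.4}$$

Let $z>Y_0^0$ and $0<\varepsilon<\min(1,z/2)$. Consider the event that there is no inspection in $[0,3]$ and that the following stages occur in succession, each within one unit of time.

1. $Q^0$ first reaches $a_0$, and $z/2<Y^0<z$ at that moment.
2. $Q^0$ then reaches $b^*$ without falling to $a_0-\varepsilon$.
3. $Y^0$ then passes $z$ while $Q^0$ stays above $a_0$.

On this event, almost surely, $T^0<\rho<T^\varepsilon$ and $\rho\le3$. Stages 1 and 3 have conditional probabilities bounded below independently of $\varepsilon$, because Wiener measure has full support and the reflection map is continuous.

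Stage 2 has probability at least a constant times $\varepsilon$. To see this, bound the drift below by a constant, and remove that constant by Girsanov's theorem. The density is bounded below on the event in question. Without drift, the probability equals $\varepsilon/(b^*-a_0+\varepsilon)$ times the probability that a three-dimensional Bessel process from $\varepsilon$ reaches $b^*-a_0+\varepsilon$ by time $\sigma^2$. The latter is bounded away from zero.

For each $z>Y^0_0$, the expectation in (A.4) is therefore at least $C_z\varepsilon$ with $C_z>0$. The finite measure $d\gamma$ charges $(Y^0_0,\infty)$. By (A.3) and Fatou's lemma,
$$\liminf_{\varepsilon\downarrow0}\frac{\widetilde{\mathcal P}(\bar Y^\varepsilon)-\widetilde{\mathcal P}(\bar Y^0)}{\varepsilon}>0 .$$
So $\bar Y^0$ is not optimal. $\square$

**Proof of Theorem 6.1.** We use (A.2) and (A.3) with $\delta$ in place of $q$. Let $Q^*$ be the surplus under $Y^*$.

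For the value, let the relieved firm pay nothing before $\tau_0^*$. Since $f$ is non-decreasing, its surplus exceeds $Q^*$ by at least $c$ until then. At $\tau_0^*$, pay out this excess and follow $Y^*$. The excess is worth at least $ce^{-\delta\tau^*_0}$, and all repayments together are worth at most that amount.

For survival, let $Y$ be any admissible strategy under relief, with surplus $Q$. Let $S$ be the earlier of the liquidation times of $Y$ and $Y^*$. The difference $\Delta=Q-Q^*$ has finite variation, so
$$d\max(\Delta,0)=\theta\,d\Delta .$$
Here $\theta=\mathbf 1_{\{\Delta>0\}}$ at continuity times of $\Delta$, and $\theta\in[0,1]$ is the corresponding difference quotient at jumps. On $[0,S]$, define
$$dY^\uparrow=\theta\,dY+(1-\theta)\,dY^*,\qquad dY^\downarrow=(1-\theta)\,dY+\theta\,dY^*.$$
These controls generate the surpluses $Q^\uparrow=Q\vee Q^*$ from $x+c$ and $Q^\downarrow=Q\wedge Q^*$ from $x$.

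Both controls pass the dividend test. At a continuity time of $\Delta$, each copies the payment of the surplus with which it coincides. At a jump time, a payment by $Y^\uparrow$ means that one of the two firms has paid, so $Q^\uparrow\ge a_s$. A payment by $Y^\downarrow$ means that the firm attaining the new minimum has paid, so $Q^\downarrow\ge a_s$.

After $S$, freeze $Y^\downarrow$ and let $Y^\uparrow$ follow the surviving strategy, if there is one. By right-continuity, the survivor has the larger surplus at $S$. Both controls are then admissible, $Y^\uparrow$ survives at least as long as $Y^*$, and $Y^\uparrow+Y^\downarrow=Y+Y^*$.

Fix $z\ge0$, and let $\rho$ be the time at which $Y$ passes $z$. All terms below are taken to be zero on $\{\rho=\infty\}$. Put $\Gamma=Q^\uparrow_\rho-Q_\rho$. If $\rho>S$, then $Y$ is the survivor and $\Gamma=0$. If $\rho\le S$, then $\Gamma=Q^*_\rho-Q^\downarrow_\rho$.

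In the latter case the original firm can follow $Y^*$ through time $\rho$, pay an extra $\Gamma$, and continue with $dY^\downarrow$. This is admissible, since $\Gamma>0$ implies $Q_\rho^\downarrow=Q_\rho\ge a_s$. Optimality of $Y^*$ gives
$$\mathbb E\big[e^{-\delta\rho}\Gamma+K_\rho(Y^\downarrow)\big]\le\mathbb EK_\rho(Y^*)<\infty .$$
Since $Y^\uparrow+Y^\downarrow=Y+Y^*$, it follows that
$$\mathbb EK_\rho(Y^\uparrow)\ge\mathbb E\big[K_\rho(Y)+e^{-\delta\rho}\Gamma\big].$$
Moreover,
$$Y^\uparrow_\rho+\Gamma-Y_\rho=\int_0^\rho\big(f(Q_t^\uparrow)-f(Q_t)\big)\,dt\ge0 .$$
Combining these two inequalities with (A.2), we obtain
$$\mathcal P_z(Y^\uparrow)\ge\mathbb E\big[K_\rho(Y)+e^{-\delta\rho}(Y_\rho-z)\big]=\mathcal P_z(Y).$$
By (A.3), $Y^\uparrow$ is worth at least as much to shareholders as $Y$. $\square$
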